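# Flows with unit path capacities: a short proof for acyclic networks and hardness for general ones

Claude

*Autonomous unpublished manuscript*

**Abstract** Integral maximum flows are easy to compute, but this changes once no two units of flow may take the same path. The main theorem of Martens and Skutella (2009) asserts a randomized $O(\log m)$-approximation algorithm for this problem in digraphs with $m$ arcs, with runtime polynomial in input plus output size. We give a short proof of this guarantee for acyclic networks and, more generally, whenever no arc of less than logarithmic capacity lies on a directed cycle. Our algorithm is deterministic and consists of a greedy loop and one maximum flow computation. It needs neither a fractional solution nor rounding.

In arbitrary digraphs our algorithm attains the same bound but, like the original one, may return walks instead of simple paths. This cannot be repaired. For every $\delta<1/4$, an $O(m^\delta)$-approximation with simple paths and such a runtime implies P = NP, or NP = RP if it is randomized. The theorem as originally stated is therefore false unless NP = RP. Unconditionally, the integrality gap can be $\Omega(m^{1/4})$.

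**Keywords** Network flows · Approximation algorithms · Greedy algorithms · Disjoint paths

## 1 Introduction

**Problem definition and notation** By the work of Ford and Fulkerson (1956), a network with integral capacities has a maximum $s$-$t$-flow that is a sum of unit flows along paths. The same path may occur many times in this sum. Martens and Skutella (2009) introduced the variant in which repetitions are forbidden.

Let $D=(V,A)$ be a digraph with $n$ nodes, $m$ arcs, capacities $u(a)\ge 1$, a source $s$, and a sink $t\neq s$. We may assume that every node is reachable from $s$, so that $n\le m+1$. Write $\mathcal P$ for the set of simple directed $s$-$t$-paths. A *one-flow* is a vector $(x_P)_{P\in\mathcal P}$ with

$$\sum_{P\ni a}x_P\le u(a)\quad\forall a\in A,\qquad\qquad 0\le x_P\le 1\quad\forall P\in\mathcal P .$$

The *maximum one-flow problem* (*max-1FP*) asks for a one-flow of largest value $\sum_P x_P$. An integral one-flow is a set of distinct simple $s$-$t$-paths that obeys the capacities. Rounding the capacities down does not change the integral problem, so we take them to be integers. We denote the fractional and the integral optimum by $F_F^*$ and $F_I^*$. As a solution may contain exponentially many paths, runtimes are measured in input plus output size.

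**Related results from the literature** Theorem 5.6 of Martens and Skutella (2009) states that the integral max-1FP has a randomized $O(\log m)$-approximation algorithm with runtime polynomial in input plus output size. They also conclude that the integrality gap is $O(\log m)$. Their proof first computes a nearly optimal fractional one-flow with an FPTAS built on Plotkin et al. (1995). If most of this flow avoids the arcs of small capacity, it is rounded by the method of Raghavan and Thompson (1987). Otherwise it is used to set the capacities of a two-layer network, in which an ordinary maximum flow is computed. For details of the FPTAS and the rounding they refer to Martens (2007). We know of no other proof.

Routing greedily with arc lengths that grow exponentially in the load is a method of Awerbuch et al. (1993). We use the update rule and the primal-dual analysis in the form given by Buchbinder and Naor (2006). Azar and Regev (2006) similarly replace randomized rounding by combinatorial algorithms for unsplittable flows. Our way of finding a shortest path outside a given list is that of Yen (1971) and Lawler (1972).

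Fortune et al. (1980) prove that finding two disjoint paths in a digraph is NP-hard. They use a chain of switches that the two paths must traverse in opposite directions. Guruswami et al. (2003) deduce that the arc-disjoint paths problem is hard to approximate within a polynomial factor. The corresponding integrality gap example is due to Garg et al. (1997).

**Contribution of this paper** In Sect. 2 we prove the logarithmic guarantee for networks in which no arc of capacity below $\max\{3,\lceil\log_2 n\rceil\}$ lies on a directed cycle. We keep two ideas of Martens and Skutella, namely the distinction between thin and thick arcs and the two-layer network. The simplification is that neither case needs a fractional solution. This removes the FPTAS, its binary search, the probabilistic analysis, and the flow-dependent choice of capacities. The resulting algorithm is deterministic and has ratio $3\log_2 n+O(1)$.

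We do not prove the theorem for all digraphs. There we obtain the required number of distinct *walks*, which is also what the original argument yields. Its last step maps paths of the two-layer network back to $D$. Such a path may visit both copies of a node, and then its image is not simple. Deleting cycles may delete all thin arcs of the walk, and these arcs were the only reason for the walks to be distinct.

In Sect. 3 we show that some restriction is necessary. In general digraphs, the claimed algorithm does not exist unless NP = RP, and the claimed bound on the integrality gap is false. We use a small variant of the switch of Fortune et al., together with their induction along the chain. The new point is to couple the switches so that only polynomially many settings can occur. Sect. 2 does not depend on Sect. 3.

## 2 Approximating the integral max-1FP

Let $L:=\max\{3,\lceil\log_2 n\rceil\}$. An arc $a$ is *thick* if $u(a)\ge L$ and *thin* otherwise. A path in $\mathcal P$ is *thin* if it contains a thin arc and *thick* otherwise. We fix a maximum fractional one-flow $x$, which appears only in the analysis.

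Thick paths are chosen greedily. Given a set $\mathcal F$ of thick paths, let $f(a)$ be the number of its members that use $a$, and give each thick arc the length

$$y_a:=\frac{(1+L/u(a))^{f(a)}-1}{n-1}.$$

Start with $\mathcal F=\emptyset$. As long as some thick path $P\notin\mathcal F$ has length $y(P)<1$, add it to $\mathcal F$ and update the lengths.

**Lemma 2.1** *The final set $\mathcal F$ obeys the capacities, and $\sum_{P\text{ thick}}x_P\le(2L+1)|\mathcal F|$.*

*Proof* For a thick arc, Bernoulli's inequality gives $(1+L/u(a))^{u(a)}\ge 2^L\ge n$. An arc with $f(a)=u(a)$ thus has length at least 1 and is never used again.

Adding $P$ increases $\sum_a u(a)y_a$ by $L\sum_{a\in P}\bigl(y_a+\frac1{n-1}\bigr)<2L$. At the end, every thick path outside $\mathcal F$ has length at least 1. Since $x_P\le1$ for $P\in\mathcal F$, we get

$$\sum_{P\text{ thick}}x_P\le|\mathcal F|+\sum_{P\text{ thick}}x_P\,y(P)\le|\mathcal F|+\sum_{a\text{ thick}}u(a)y_a\le(2L+1)|\mathcal F|.\qquad\square$$

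Each iteration takes time polynomial in the input size and $|\mathcal F|$. Indeed, a path outside $\mathcal F$ has a shortest nontrivial prefix that is not a prefix of any member of $\mathcal F$. There are at most $(n|\mathcal F|+1)m$ candidates for this prefix. Working with thick arcs only, complete each candidate by a shortest path to $t$ that avoids its earlier nodes, and keep the best result.

For the thin paths we build a network $\bar D$ with two nodes $v^0,v^1$ for every $v\in V$.

- A thick arc $a=(v,w)$ yields the arcs $(v^0,w^0)$ and $(v^1,w^1)$, each of capacity $\lfloor u(a)/2\rfloor$.
- A thin arc $a=(v,w)$ yields a node $z_a$ and the arcs $(v^0,z_a)$, $(v^1,z_a)$, and $(z_a,w^1)$, each of capacity 1.

Compute an integral maximum $s^0$-$t^1$-flow in $\bar D$ and decompose it into unit flows along simple paths, discarding cycles. Let $\mathcal W$ be the family of corresponding $s$-$t$-walks in $D$.

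**Lemma 2.2** *The walks in $\mathcal W$ are pairwise distinct and obey the capacities, with every traversal of an arc counted. Moreover, $\sum_{P\text{ thin}}x_P\le L|\mathcal W|$. If no thin arc lies on a directed cycle, all walks in $\mathcal W$ are simple paths.*

*Proof* In total, a thick arc is traversed at most $2\lfloor u(a)/2\rfloor$ times and a thin arc at most once. Every walk needs a thin arc to change layers, so the walks are distinct.

Lift each thin path $P$ to $\bar D$ by changing layers at its first thin arc, and send $x_P/L$ along it. An arc of $\bar D$ that stems from $a$ then carries at most $u(a)/L$. This is less than 1 if $a$ is thin, and at most $u(a)/3\le\lfloor u(a)/2\rfloor$ if $a$ is thick. The flow is therefore feasible, and its value is at most $|\mathcal W|$.

If a walk repeats a node $v$, its path in $\bar D$ visits $v^0$ and later $v^1$. The thin arc at which it changes layers then lies on a closed walk of $D$, and hence on a directed cycle. □

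The two lemmas give $F_F^*\le(2L+1)|\mathcal F|+L|\mathcal W|$. Returning the larger of $\mathcal F$ and $\mathcal W$ proves the following.

**Theorem 2.3** *There is a deterministic algorithm with runtime polynomial in input plus output size that finds, in any network, at least $F_F^*/(3L+1)$ distinct $s$-$t$-walks obeying the capacities. If no thin arc lies on a directed cycle, and in particular if the network is acyclic, these walks are simple paths. On such networks it is an $O(\log m)$-approximation algorithm for the integral max-1FP.*

We leave open whether a constant ratio can be achieved in acyclic networks.

## 3 Hardness results

We now show that the assumption on cycles cannot be dropped. The reduction starts from the following problem.

**Arc-Disjoint Paths Problem**
GIVEN: A digraph $G$ and pairs of nodes $(s_1,t_1),\dots,(s_K,t_K)$.
TASK: Find the largest number $\nu(G)$ of pairs that can be connected by pairwise arc-disjoint paths.

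Our network will force all but $O(K^2)$ simple $s$-$t$-paths to enter a copy of $G$ at some $s_i$ and to leave it at the matching $t_i$. Put $r:=4K+4$ and $R:=2r(r+1)$.

*Switches.* Take nodes $c_0,\dots,c_r$ and $d_0,\dots,d_r$, and let $s:=c_0$ and $t:=d_0$. For $k=1,\dots,r$, the $k$th *switch* is a directed cycle on six new nodes,

$$e_k^0\to p_k^1\to q_k^1\to e_k^1\to p_k^0\to q_k^0\to e_k^0 .$$

It is attached by the arcs

$$(p_k^\tau,c_k),\qquad(d_k,q_k^\tau),\qquad(e_k^\tau,d_{k-1})\qquad\text{for }\tau\in\{0,1\}.$$

We call the arc $(p_k^\tau,q_k^\tau)$ the *lane* $[k,\tau]$.

*Links.* A *link* from $v$ to $w$ through a list of lanes is a $v$-$w$-path that alternates between new arcs and the listed lanes, beginning and ending with a new arc. A *direct* link is a single new arc. Take new nodes $v_i,w_i$ for $i=1,\dots,K$ and insert the following links.

| From | To | Through | For |
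|---|---|---|---|
| $c_{k-1}$ | $e_k^0$ | direct | $k$ odd or $k=2$ |
| $c_{k-1}$ | $e_k^1$ | direct | $k$ odd |
| $c_{k-1}$ | $e_k^0$ | $[k-3,0]$ | $k\ge4$ even |
| $c_{k-1}$ | $e_k^1$ | $[k-1,1]$ | $k$ even |
| $c_r$ | $v_i$ | $[4i,0]$, $[4i+2,1]$ | $1\le i\le K$ |
| $w_i$ | $d_r$ | $[4i-2,0]$, $[4i+4,1]$ | $1\le i\le K$ |

No lane belongs to two links.

*Copies of $G$.* Add $R$ disjoint copies of $G$. For every copy and every $i$, add the arcs $(v_i,s_i)$ and $(t_i,w_i)$. These arcs and the arcs inside the copies have capacity 1. All other arcs have capacity $RK$. The resulting network $D$ has $m=O\bigl(K^2(|A(G)|+K)\bigr)$ arcs.

A sequence $\sigma=(\sigma_1,\dots,\sigma_k)\in\{0,1\}^k$ with $0\le k\le r$ is a *setting* if, for every $j\le k$, the link to $e_j^{\sigma_j}$ uses only lanes of the form $[h,\sigma_h]$. For even $k$, the third and fourth rows of the table show that this is equivalent to

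$$\sigma_2\le\sigma_1\le\sigma_4\le\sigma_3\le\dots\le\sigma_k\le\sigma_{k-1}.\tag{1}$$

Hence there are $k+1$ settings of even length $k$, and at most $2k$ settings of any length $k\ge1$.

A setting of length $k$ determines two paths.

- Its *front path* leads from $s$ to $c_k$. For $j=1,\dots,k$, it takes the link from $c_{j-1}$ to $e_j^{\sigma_j}$ and continues to $p_j^{1-\sigma_j}$ and $c_j$.
- Its *back path* leads from $d_k$ to $t$. For $j=k,\dots,1$, it runs through $d_j,\ q_j^{1-\sigma_j},\ e_j^{1-\sigma_j},\ d_{j-1}$.

These paths are simple and node-disjoint. For every $j\le k$, they cover the four nodes of the $j$th switch that are not ends of the lane $[j,\sigma_j]$. If $j$ is even, they avoid both ends of this lane.

**Lemma 3.1** *With at most $R$ exceptions, every simple $s$-$t$-path in $D$ contains a subpath that consists, for some $i$, of an arc $(v_i,s_i)$, an $s_i$-$t_i$-path in one copy of $G$, and the arc $(t_i,w_i)$.*

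*Proof* We say that $P\in\mathcal P$ *follows* a setting $\sigma$ of length $k$ if it begins with the front path and ends with the back path of $\sigma$. In this case let $M$ be its remaining part, from $c_k$ to $d_k$. Every path follows the empty setting.

**Claim** *Consider a link whose lanes all lie in the first $k$ switches. If $M$ uses one arc of this link, it uses the whole link, and every lane of the link has the form $[j,\sigma_j]$.*

Let $j\le k$. As $P$ is simple, $M$ avoids $e_j^0$ and $e_j^1$, never enters $c_j$, and never leaves $d_j$. At the ends of a lane $[j,\tau]$, it can therefore use only the lane itself and the two adjacent arcs of its link. Since $M$ neither starts nor ends there, it uses all three or none. If it uses them, then $\tau=\sigma_j$, because the ends of the other lane lie on the front and back paths. This proves the claim.

Suppose first that $k<r$, and omit the index $k+1$ from the nodes of the next switch. The only arcs leaving $c_k$ are the first arcs of the links to $e^0$ and $e^1$. By the claim, $M$ begins with the whole link to some $e^\tau$, and $(\sigma,\tau)$ is a setting. Write $\bar\tau:=1-\tau$. The only arcs entering $d_k$ come from $e^\tau$ and $e^{\bar\tau}$. If $M$ uses $(e^\tau,d_k)$, then $P$ is determined by $(\sigma,\tau)$.

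Otherwise $M$ continues from $e^\tau$ to $p^{\bar\tau}$ and ends with $(e^{\bar\tau},d_k)$. It cannot enter $e^{\bar\tau}$ along the link to that node, since by the claim it would then leave $c_k$ twice. So it enters $e^{\bar\tau}$ from $q^{\bar\tau}$. If $M$ uses $(p^{\bar\tau},q^{\bar\tau})$, then $P$ is again determined by $(\sigma,\tau)$. If not, $M$ must use $(p^{\bar\tau},c_{k+1})$ and $(d_{k+1},q^{\bar\tau})$, and so $P$ follows $(\sigma,\tau)$.

Each nonempty setting thus accounts for at most two paths at which this induction stops. All but at most $\sum_{k=1}^r4k=R$ paths therefore follow a setting $\sigma$ of length $r$.

For such a path, the claim shows that $M$ begins with the link to some $v_i$ and ends with the link from some $w_j$, where

$$\sigma_{4i}=0,\qquad\sigma_{4i+2}=1,\qquad\sigma_{4j-2}=0,\qquad\sigma_{4j+4}=1 .$$

By (1) we have $\sigma_2\le\sigma_4\le\dots\le\sigma_r$. Hence $4i<4j+4$ and $4j-2<4i+2$, which means $i=j$. From $v_i$ the path enters a copy of $G$ at $s_i$. It can leave this copy only along an arc $(t_\ell,w_\ell)$, after which it takes the whole link from $w_\ell$ to $d_r$. Thus $\ell=j=i$. □

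Conversely, let $Q$ be a simple $s_i$-$t_i$-path in a copy of $G$. Put $\sigma_k:=0$ for $k\le4i$ and $\sigma_k:=1$ for $4i<k\le r$. By (1), this is a setting. The link to $v_i$ and the link from $w_i$ use four different lanes, all of the form $[k,\sigma_k]$ with $k$ even. We therefore obtain a simple $s$-$t$-path by concatenating the front path, the link to $v_i$, the arc $(v_i,s_i)$, the path $Q$, the arc $(t_i,w_i)$, the link from $w_i$, and the back path. We call it the *extension* of $Q$.

**Lemma 3.2** *In the network $D$, we have $R\,\nu(G)\le F_I^*\le R\,(\nu(G)+1)$.*

*Proof* Take an optimal family of arc-disjoint simple paths in each copy of $G$. Their extensions are $R\,\nu(G)\le RK$ distinct simple paths, and no arc of capacity 1 is used twice. This gives the lower bound.

Now take any integral one-flow and remove the at most $R$ exceptions of Lemma 3.1. Because of the unit capacities, the remaining paths connect different pairs by arc-disjoint paths within each copy. So there are at most $\nu(G)$ of them per copy. □

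**Theorem 3.3** *Let $\delta<1/4$. Unless* P = NP, *the integral max-1FP in general digraphs has no deterministic $O(m^\delta)$-approximation algorithm with runtime polynomial in input plus output size. Unless* NP = RP, *it has no such randomized algorithm either.*

*Proof* Guruswami et al. (2003) show that, for every $\epsilon>0$, it is NP-hard to distinguish $\nu(G)=K$ from $\nu(G)\le1$ in digraphs with $K$ pairs and $O(K^{2+\epsilon})$ arcs. Choose $\epsilon$ with $(4+\epsilon)\delta<1$. Then $m=O(K^{4+\epsilon})$, and the approximation ratio is $o(K)$.

By Lemma 3.2, every integral one-flow in $D$ has at most $R(K+1)$ paths, so the algorithm runs in polynomial time on $D$. If $\nu(G)\le1$, no integral one-flow has more than $2R$ paths. If $\nu(G)=K$, the optimum is at least $RK$, and the algorithm returns at least $4R$ paths once $K$ exceeds a constant. This separates the two cases.

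A randomized algorithm may attain $4R$ only with constant probability or in expectation. In either case it exceeds $2R$ with probability $\Omega(1/K)$. Since feasibility can be checked, $O(K)$ repetitions give a test with one-sided error. □

The same network gives a lower bound that needs no complexity assumption.

**Corollary 3.4** *There are arbitrarily large networks with $F_F^*/F_I^*=\Omega(m^{1/4})$.*

*Proof* Let $G$ be the directed version of the grid example of Garg et al. (1997). Draw $K$ directed chords of a disk, the $i$th from $s_i$ to $t_i$, such that any two cross and no three meet in a point. Replace every crossing by an arc that both chords traverse. This yields a plane digraph with $O(K^2)$ arcs in which the terminals have degree 1 and all other nodes have degree 3. Arc-disjoint paths between terminals are therefore node-disjoint. Any two pairs alternate on the boundary of the disk, so $\nu(G)=1$ and $F_I^*\le2R$.

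On the other hand, each arc of $G$ lies on at most two chords. Sending half a unit along the extension of every chord in every copy gives $F_F^*\ge RK/2$. The ratio is at least $K/4$, and $m=O(K^4)$. □

Both results remain true if paths are only forbidden to repeat arcs. It suffices to split every node of $D$ into an entry node and an exit node, joined by an arc of capacity $RK$.
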